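\documentclass[journal]{IEEEtran}
\usepackage{amsmath}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\numberwithin{definition}{section}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of the Realizability Criterion for Three-port Resistive Networks with at Most Three Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Wang, Zou, and Chen characterized the admittance matrices of transformerless three-port networks with at most three resistors. This report gives a short, self-contained proof of their theorem. Three resistors cannot connect five nodes, so a connected network with more than four nodes has an admittance with a null vector whose entries are $0$ or $\pm1$. This observation replaces the enumeration of graphs and the network transformations of the original proof. Their criterion for one-port networks with one damper, one inerter, and at most three springs, where the spring part has a well-defined admittance, is then deduced.

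\medskip

\noindent{\em Keywords:} Passive network synthesis, three-port resistive network, null vector, spring network, inerter.
\end{abstract}

\section{INTRODUCTION}

This report gives a new proof of Theorem~1 of \cite{note}, which determines the matrices realizable as the admittance of a three-port network with at most three resistors. Theorems carry the numbers they have in \cite{note} and in its supplement \cite{supp}.

The proof in \cite{supp} considers networks with four, five, six, and seven nodes separately. For five and six nodes it derives four structural properties of a possible counterexample. The five-node graphs with these properties must then be found and reduced by series, parallel, and generalized star-mesh transformations. Here all networks with more than four nodes are treated at once. Their resistors leave the nodes disconnected, which gives a linear relation among the rows of the admittance, and the conditions of the theorem can be read off from this relation.

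The other two ingredients are classical and are proved below for completeness. Lemma~\ref{lem:four} is the three-port case of the synthesis on $n+1$ nodes of Guillemin \cite{Gui60} and of Brown and Tokad \cite{BT61}; it corresponds to \cite[Lemmas~II.6, II.7]{supp}. Lemma~\ref{lem:gain} is the no-gain property, the simplest part of paramountcy \cite{Ced58,SW58}. Further results on three-port networks with few resistors appear in \cite{WC15}, whose text was not available for comparison.

Section~II contains the whole proof of Theorem~1. Section~III deduces its mechanical application, Theorem~5, without using the intermediate results of \cite{note}. Theorem~6 of \cite{note}, on spring parts that have no admittance, does not depend on Theorem~1 and is not considered.

\section{Proof of Theorem~1}

\subsection{Preliminary Lemmas}

A network is viewed as a graph whose edges are its three ports and its resistors; there are no transformers. As in \cite{supp}, this graph is taken to be connected, since identifying one node from each component changes no current or voltage.

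The network has \emph{admittance} $Y_N=[y_{ij}]$ if every vector $v$ of port voltages can be imposed and the resulting port currents are $Y_Nv$. The ports then contain no circuit, by Kirchhoff's voltage law, so there are at least four nodes. If resistor $e$ has conductance $\gamma_e>0$ and voltage $u_e$, conservation of power gives
\begin{equation}\label{eq:power}
v^TY_Nv=\sum_e\gamma_eu_e^2 .
\end{equation}

\begin{definition}\label{def:cond}
A list of six numbers is \emph{feasible} if all are non-negative and at least three are zero. For a real symmetric $3\times3$ matrix $Y_N$, consider the following conditions.

\emph{Condition 1:} $y_{12}y_{13}y_{23}\le0$, and the list
\begin{gather*}
|y_{12}|,\quad |y_{13}|,\quad |y_{23}|,\quad y_{11}-|y_{12}|-|y_{13}|,\\
y_{22}-|y_{12}|-|y_{23}|,\quad y_{33}-|y_{13}|-|y_{23}|
\end{gather*}
is feasible.

\emph{Condition 2:} $y_{12}y_{13}y_{23}\ge0$, and for some ordering $(i,j,k)$ of $1,2,3$ the list
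\begin{gather*}
|y_{ik}|,\quad |y_{ij}|-|y_{ik}|,\quad |y_{jk}|-|y_{ik}|,\quad y_{ii}-|y_{ij}|,\\
y_{kk}-|y_{jk}|,\quad y_{jj}-|y_{ij}|-|y_{jk}|+|y_{ik}|
\end{gather*}
is feasible.
\end{definition}

These are the two conditions of \cite[Theorem~1]{supp}; the choices $j=2,3,1$ give its alternatives 2a, 2b, 2c. Reversing a port negates two of $y_{12},y_{13},y_{23}$. Hence neither condition is affected by reversing or renumbering ports.

\begin{lemma}\label{lem:four}
A real symmetric $3\times3$ matrix $Y_N$ is the admittance of a network with four nodes and at most three resistors if and only if Condition~1 or Condition~2 holds.
\end{lemma}

\begin{IEEEproof}
On four nodes the ports must form a spanning tree, which is a star or a path. For such a tree each resistor voltage is a linear form $a_e^Tv$, and the admittance exists and equals $\sum_e\gamma_ea_ea_e^T$. Consider the identities
\begin{equation}\label{eq:star}
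v^TY_Nv=\sum_{i<j}(-y_{ij})(v_i-v_j)^2+\sum_i(y_{i1}+y_{i2}+y_{i3})v_i^2
\end{equation}
and
\begin{equation}\label{eq:path}
\begin{split}
v^TY_Nv={}&y_{13}(v_1+v_2+v_3)^2+(y_{12}-y_{13})(v_1+v_2)^2\\
&+(y_{23}-y_{13})(v_2+v_3)^2+(y_{11}-y_{12})v_1^2\\
&+(y_{33}-y_{23})v_3^2+(y_{22}-y_{12}-y_{23}+y_{13})v_2^2 .
\end{split}
\end{equation}
The squares in \eqref{eq:star} are the squared voltages between the six pairs of nodes of a star oriented away from its center. Those in \eqref{eq:path} play the same role for a consistently oriented path with ports in the order $1,2,3$. In each identity the six squares span the six-dimensional space of quadratic forms, so the coefficients are unique. By \eqref{eq:power}, they are the conductances between the pairs of nodes. Thus $Y_N$ is realizable on the given tree with at most three resistors exactly when the list of coefficients is feasible.

For the star, this means that $y_{12},y_{13},y_{23}\le0$ and the list in Condition~1 is feasible. For the path, it means that $y_{12},y_{13},y_{23}\ge0$ and the list in Condition~2 with $(i,j,k)=(1,2,3)$ is feasible.

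It remains to allow other orientations and orders. Reversals preserve $y_{12}y_{13}y_{23}$ and can set the signs of any two factors at will. They can therefore make all three factors non-positive exactly when the product is non-positive, and all three non-negative exactly when it is non-negative. The order of the ports along the path is the choice of $(i,j,k)$.
\end{IEEEproof}

\begin{lemma}\label{lem:gain}
The admittance of a resistive network satisfies $|y_{ij}|\le y_{ii}$ for all $i,j$.
\end{lemma}

\begin{IEEEproof}
Impose voltage $1$ on port $i$ and $0$ on the other ports, and direct each current-carrying edge along its current. By Kirchhoff's current law, the currents are a sum of positive flows around directed circuits: find such a circuit, subtract its least current, and repeat. Each of these circuits contains a resistor, across which the potential falls. The potential can rise only across port $i$, so every one of the circuits passes through that port. Hence no edge carries more current than port $i$, and $|y_{ij}|\le|y_{ii}|$. Finally, $y_{ii}\ge0$ by \eqref{eq:power}.
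\end{IEEEproof}

\subsection{Main Proof}

\textit{Theorem~1:}
A real symmetric $3\times3$ matrix $Y_N$ is the admittance of a three-port network with at most three resistors if and only if it satisfies Condition~1 or Condition~2 of Definition~\ref{def:cond}.

\begin{IEEEproof}
\textit{Sufficiency.} This follows from Lemma~\ref{lem:four}.

\textit{Necessity.} By Lemma~\ref{lem:four}, one may assume that there are at least five nodes. Three resistors cannot connect them all, so some non-empty proper set $S$ of nodes is joined to the remaining nodes by no resistor. Assign potential $1$ to $S$ and $0$ to the remaining nodes. Every resistor has zero voltage, so these potentials, with all currents zero, solve the network equations. The corresponding vector $x$ of port voltages satisfies
\[
Y_Nx=0,\qquad x\in\{0,1,-1\}^3 .
\]
Since the whole graph is connected, some port has exactly one end in $S$, and so $x\neq0$. After reversing and renumbering ports, $x$ is one of the following three vectors. The inequalities in each case come from Lemma~\ref{lem:gain}.

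\begin{enumerate}
\item $x=(1,1,1)^T$. Every row sums to zero, so $y_{ij}=-(y_{ii}+y_{ik})\le0$ for distinct $i,j,k$. The last three numbers in the list of Condition~1 are then the row sums, and Condition~1 holds.

\item $x=(1,-1,0)^T$. Then $y_{11}=y_{12}=y_{22}$ and $y_{13}=y_{23}$, so $y_{12}y_{13}y_{23}=y_{11}y_{13}^2\ge0$. Condition~2 holds for the ordering $(1,2,3)$, with the list
\[
|y_{13}|,\ \ y_{11}-|y_{13}|,\ \ 0,\ \ 0,\ \ y_{33}-|y_{23}|,\ \ 0 .
\]

\item $x=(1,0,0)^T$. The first row vanishes, and Condition~1 holds with the list
\[
0,\ \ 0,\ \ |y_{23}|,\ \ 0,\ \ y_{22}-|y_{23}|,\ \ y_{33}-|y_{23}| .
\]
\end{enumerate}
This completes the proof.
\end{IEEEproof}

The substitutions in the last two cases also occur in \cite[Lemmas~II.9, II.10]{supp}. The null vector shows that the only other possibility is a matrix with zero row sums, and this is why no graphs need to be examined.

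\section{Proof of Theorem~5}

The passage to mechanical one-ports uses element extraction and diagonal scaling, a method that \cite{note} adapts from Chen and Smith \cite{CS09}. The criterion in the next lemma is that of \cite{note}; it is derived here from \eqref{eq:star} and \eqref{eq:path}.

\subsection{A Preliminary Lemma}

Let $G=[g_{ij}]$ be a real symmetric $3\times3$ matrix. A \emph{scaling} of $G$ is a matrix $DGD$ with $D$ real, diagonal, and invertible. Call $G$ \emph{admissible} if some scaling of it is realizable as in Theorem~1. Put $p=g_{12}g_{13}g_{23}$ and, for $\{i,j,k\}=\{1,2,3\}$,
\[
\mu_j=g_{11}g_{22}g_{33}+p-g_{ii}g_{jk}^2-g_{kk}g_{ij}^2 .
\]
In particular, if $g_{11}=g_{12}$ and $g_{33}=g_{23}$, then
\begin{equation}\label{eq:mu}
\mu_2=g_{12}g_{23}(g_{22}-g_{12}-g_{23}+g_{13}).
\end{equation}

\begin{lemma}\label{lem:scale}
$G$ is admissible if and only if it is non-negative definite and one of the following holds:
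\begin{enumerate}
\item[(A)] an entry or a second-order minor of $G$ is zero;
\item[(B)] $p<0$ and $\det G=0$;
\item[(C)] $p>0$ and $\mu_j=0$ for some $j$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
All these properties are invariant under scaling and renumbering. By Section~II, $G$ is admissible exactly when these operations can make its list of coefficients in \eqref{eq:star} or \eqref{eq:path} feasible.

\textit{Necessity.} Let one of these lists be feasible, so that $G$ is non-negative definite, and suppose that (A) fails. In the case of \eqref{eq:star}, the off-diagonal entries are negative and the row sums vanish, which gives (B).

In the case of \eqref{eq:path}, one has $g_{13}>0$ and $p>0$. The coefficients $g_{11}-g_{12}$ and $g_{23}-g_{13}$ are not both zero, because $g_{11}g_{23}\ne g_{12}g_{13}$. By symmetry, $g_{33}-g_{23}$ and $g_{12}-g_{13}$ are not both zero. This accounts for three non-zero coefficients, so $g_{22}=g_{12}+g_{23}-g_{13}$. Consequently,
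\[
(g_{12}-g_{13})(g_{23}-g_{13})=g_{12}g_{23}-g_{22}g_{13}\neq0 .
\]
Feasibility now forces $g_{11}=g_{12}$ and $g_{33}=g_{23}$, and \eqref{eq:mu} gives (C).

\textit{Sufficiency.} To \emph{normalize} $G$, scale index $1$ by $g_{12}/g_{11}$ if $g_{12}\ne0$, and index $3$ by $g_{23}/g_{33}$ if $g_{23}\ne0$. The denominators are positive because $G$ is non-negative definite. Afterwards $g_{12}\in\{0,g_{11}\}$ and $g_{23}\in\{0,g_{33}\}$.

If $p=0$, renumber so that $g_{13}=0$, and normalize. The first five coefficients in \eqref{eq:path} are then non-negative, and at least three of them vanish. Take $v_2=1$, and choose $v_1,v_3\in\{0,-1\}$ so that the first five terms are zero. The sixth coefficient equals $v^TGv\ge0$, so the list is feasible. From now on let $p\ne0$, so that no entry of $G$ is zero.

If (A) holds, then a non-principal minor vanishes, since a zero principal minor of second order makes two rows of a non-negative definite matrix proportional. Renumber so that $g_{22}g_{13}=g_{12}g_{23}$, and scale by $\diag(g_{22}/g_{12},1,g_{22}/g_{23})$. All off-diagonal entries become $g_{22}$, and the principal minors give $g_{11},g_{33}\ge g_{22}$. The list in \eqref{eq:path} is $g_{22}$, $0$, $0$, $g_{11}-g_{22}$, $g_{33}-g_{22}$, $0$, which is feasible.

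If (B) holds and (A) fails, then $G$ has a null vector with no zero coordinate. Scale so that this vector is $(1,1,1)^T$. Each row sums to zero and so contains a negative entry. Thus at least two of $g_{12},g_{13},g_{23}$ are negative, and all three are because $p<0$. The list in \eqref{eq:star} is feasible.

If (C) holds, renumber so that $\mu_2=0$, and normalize. Then $g_{12},g_{23},g_{13}>0$, and the last three coefficients in \eqref{eq:path} vanish by \eqref{eq:mu}. Two principal minors of $G$ equal $g_{23}(g_{12}-g_{13})$ and $g_{12}(g_{23}-g_{13})$, so the second and third coefficients are non-negative. The list is again feasible.
\end{IEEEproof}

\subsection{Main Proof}

Consider a one-port network made of springs, one damper of admittance $c$, and one inerter of admittance $bs$, where $b,c>0$. Let $X$ be the three-port spring network in which port~1 is the driving point and ports~2 and~3 replace the damper and the inerter. Assumption~1 of \cite{note} is that $X$ has a well-defined admittance. For an expression
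\begin{equation}\label{eq:Y}
Y(s)=\frac{\alpha_3s^3+\alpha_2s^2+\alpha_1s+\alpha_0}{s^4+\beta_3s^3+\beta_2s^2+\beta_1s},
\end{equation}
not necessarily in lowest terms, put
\begin{gather*}
W_1=\alpha_3\beta_3-\alpha_2,\quad W_2=\alpha_3\beta_2-\alpha_1,\quad W_3=\beta_2\beta_3-\beta_1,\\
W=\alpha_0+2\alpha_3\beta_2\beta_3-\alpha_3\beta_1-\alpha_2\beta_2-\alpha_1\beta_3 .
\end{gather*}

\textit{Theorem~5:}
A positive-real function $Y(s)$ is the admittance of a one-port network with one damper, one inerter, and at most three springs, satisfying Assumption~1, if and only if it has an expression \eqref{eq:Y} with non-negative coefficients such that $W_1,W_2,W_3\ge0$, $W^2=4W_1W_2W_3$, and one of the following holds:
\begin{enumerate}
\item one of $\alpha_1$, $\alpha_2$, $\alpha_3$, $\beta_1$, $\beta_2$, $\beta_3$, $W_1$, $W_2$, $W_3$, $\beta_2-W/(2W_1)$, $\beta_3-W/(2W_2)$, $\alpha_3-W/(2W_3)$ is zero;
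\item the first alternative fails, and either $W<0$ and $\alpha_0=0$, or $W>0$ and one of the following is zero:
\begin{equation}\label{eq:three}
\begin{gathered}
\alpha_0-\alpha_3\beta_1+\alpha_1\beta_3+\alpha_2\beta_2,\\
\alpha_0+\alpha_3\beta_1-\alpha_1\beta_3+\alpha_2\beta_2,\\
\alpha_0+\alpha_3\beta_1+\alpha_1\beta_3-\alpha_2\beta_2.
\end{gathered}
\end{equation}
\end{enumerate}

\begin{IEEEproof}
The admittance of $X$ is $K/s$, where $K$ ranges over the matrices of Theorem~1. Put $G=DKD$ with $D=\diag(1,c^{-1/2},b^{-1/2})$. The set of these $K$ is closed under port reversals and positive multiples, so $G$ ranges over exactly the admissible matrices. Eliminating ports~2 and~3 from $K/s+\diag(0,c,bs)$ gives
\[
Y(s)=\frac{\det\bigl(G+\diag(0,s,s^2)\bigr)}{s\bigl((g_{22}+s)(g_{33}+s^2)-g_{23}^2\bigr)} .
\]
This is \eqref{eq:Y} with the seven principal minors of $G$ as coefficients:
\begin{gather*}
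\alpha_3=g_{11},\quad \beta_3=g_{22},\quad \beta_2=g_{33},\quad \alpha_0=\det G,\\
\alpha_2=g_{11}g_{22}-g_{12}^2,\quad \alpha_1=g_{11}g_{33}-g_{13}^2,\\
\beta_1=g_{22}g_{33}-g_{23}^2 .
\end{gather*}
Given the first three equations, the other four are equivalent to
\[
W_1=g_{12}^2,\quad W_2=g_{13}^2,\quad W_3=g_{23}^2,\quad W=2p .
\]
These have a real solution exactly when $W_1,W_2,W_3\ge0$ and $W^2=4W_1W_2W_3$. The resulting $G$ is non-negative definite exactly when the seven coefficients are non-negative.

When $p\ne0$, the last three quantities in the first alternative are $(g_{kk}g_{ij}-g_{ik}g_{jk})/g_{ij}$ for $k=3,2,1$. That alternative is therefore (A). The quantities \eqref{eq:three} equal $2\mu_1$, $2\mu_2$, $2\mu_3$, so the second alternative says that (A) fails and (B) or (C) holds. Lemma~\ref{lem:scale} now gives both necessity and sufficiency.
\end{IEEEproof}

\end{document}
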